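# A Short Proof of the Convergence Theorem for Dash

Claude

*Autonomous unpublished manuscript*

## Abstract

Dash (Xu et al., 2021) is a semi-supervised learning algorithm that trains on the pseudo-labeled examples whose loss is below a shrinking threshold. Its convergence theorem bounds the risk by a geometric sequence with high probability, and the published argument takes several pages of concentration estimates. We prove the theorem as stated in a few lines, using one gradient *ascent* step and no probability. The proof reveals that the hypotheses are degenerate: they force the risk to vanish identically. We also show that their global nature is essential, since the statement becomes false if they are imposed only on a region containing the iterates. For that local setting we give corrected hypotheses and a short proof of the same rate.

## 1 Introduction

Many semi-supervised learning (SSL) methods assign pseudo labels to unlabeled examples and discard those that look unreliable. FixMatch (Sohn et al., 2020) uses a constant confidence threshold for this purpose. Dash (Xu et al., 2021) uses a loss threshold that decreases geometrically, and its main theorem says that the risk $F$ decreases at the same rate. The theorem assumes bounded stochastic gradients, smoothness and the Polyak–Łojasiewicz (PL) inequality.

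The published argument has a warm-up lemma, four estimates on the numbers of clean and corrupted examples drawn and retained, a variance estimate, and an induction that combines them. This leads to our question.

**How much of this argument does the convergence theorem need?**

It needs none of it. The gradient bound and the PL inequality make $\sup F$ finite. One ascent step multiplies $F$ by at least $1+\mu/L$, where $\mu$ and $L$ are the PL and smoothness constants. Hence $\sup F\ge(1+\mu/L)\sup F$, so $\sup F=0$, and the claimed bound holds with probability one. Appendix A gives the complete proof, which adds no hypothesis and changes no constant.

This proof also shows that the theorem, though true, says nothing about the benefit of thresholding. We therefore add two results on its natural local version. Proposition 1 shows that this version is false, so no argument that uses the hypotheses only near the trajectory can prove the original theorem. Theorem 2 repairs the local version under additional hypotheses. The proof of the original theorem uses neither result.

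## 2 Related Work

The conflict between bounded gradients and global growth conditions is known. Nguyen et al. (2018) observed it for strongly convex objectives. The closest statement to ours is in the retrospective of Karimi et al. (2026, Section 3). They note that the bound on stochastic gradients in Karimi et al. (2016) contradicts the global PL inequality, because that inequality makes the gradient unbounded. Boumal et al. (2026) and Sontag (2026) describe the structure of $C^\infty$ globally PL functions in much greater depth.

Moving uphill to prove that a function is constant is not new either. Masiha et al. (2026, Theorem 2.1) follow the ascending gradient flow to show that global smoothness and a global PL-type inequality with exponent in $[1,2)$ force constancy. Our argument is a discrete counterpart for bounded functions at exponent $2$. One step and a supremum replace the differential equation.

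Training on low-loss examples has also been analyzed in robust optimization, with different selection rules (Shah et al., 2020; Haddock et al., 2026). We know of no proof of the Dash theorem other than the argument of Xu et al. (2021), and no earlier observation that it is degenerate. Our contributions are the one-step proof of that theorem, the counterexample and the repair. The repair keeps their descent inequality and induction, which belong to the standard analysis of growing batches (Friedlander and Schmidt, 2012).

## 3 Preliminary and Background

### 3.1 Problem Setting

We use the model in which Xu et al. (2021) state their theorem. An example $\xi$ has loss $f(\mathbf w;\xi)\in[0,1]$ at $\mathbf w\in\mathbb R^d$. The risk is
$$F(\mathbf w)=\mathrm E_{\xi\sim\mathcal P}[f(\mathbf w;\xi)],$$
and $\mathbf w_*$ is a minimizer. Labeled examples are drawn from $\mathcal P$. Pseudo-labeled examples are drawn from
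$$\mathcal M=q\mathcal P+(1-q)\mathcal Q,\qquad q\in(0,1),$$
where $\mathcal Q$ models corrupted examples. All draws are independent.

### 3.2 The Dash Algorithm

The algorithm takes step sizes $\eta_0,\eta>0$, batch parameters $m_0,m$, and threshold parameters $C>1$, $\gamma>1$ and $\widehat\rho$.

*Warm-up stage.* Start from $\mathbf u_0=\mathbf w_0$. For $0\le t<T_0$, let $\tilde{\mathbf g}_t$ be the average gradient at $\mathbf u_t$ of $m_0$ labeled examples, and set $\mathbf u_{t+1}=\mathbf u_t-\eta_0\tilde{\mathbf g}_t$.

*Selection stage.* Start from $\mathbf w_1=\mathbf u_{T_0}$. For $t=1,\dots,T$:

1. Draw $n_t=m\gamma^{t-1}$ examples from $\mathcal M$.
2. Retain those with $f(\mathbf w_t;\xi)\le\rho_t:=C\widehat\rho\gamma^{-(t-1)}$.
3. Let $\mathbf g_t$ be their average gradient at $\mathbf w_t$, and set $\mathbf w_{t+1}=\mathbf w_t-\eta\mathbf g_t$.

Batch sizes and iteration counts are rounded up to nonnegative integers, with $-\infty$ rounded to $0$. We set $\mathbf g_t=0$ when nothing is retained. The proof of Theorem 1 does not depend on how these conventions are chosen.

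## 4 Convergence Result

We first recall the hypotheses of Xu et al. (2021). They separate $\mathcal Q$ from $\mathcal P$ by a condition in the style of Tsybakov (2004): for constants $a>0$, $b\ge0$ and $\theta\ge1$,
$$\Pr_{\xi\sim\mathcal Q}\big(f(\mathbf w;\xi)\le F(\mathbf w)\big)\le bF(\mathbf w)^\theta\qquad\text{whenever }F(\mathbf w)\le a.\tag{1}$$
Their right side is printed as $bA^\theta(\mathbf w)$, and we read it as their proof does. Our proof of Theorem 1 does not use (1).

**Assumption 1.** There are $G,L>0$ such that, for all $\mathbf w,\mathbf u\in\mathbb R^d$:

(i) $\mathrm E_{\xi\sim\mathcal P}[\nabla f(\mathbf w;\xi)]=\nabla F(\mathbf w)$, and $\|\nabla f(\mathbf w;\xi)\|\le G$ for every $\xi$;

(ii) $\|\nabla F(\mathbf w)-\nabla F(\mathbf u)\|\le L\|\mathbf w-\mathbf u\|$.

Integrating (ii) along a segment gives the usual two-sided estimate
$$\big|F(\mathbf w+\mathbf v)-F(\mathbf w)-\langle\nabla F(\mathbf w),\mathbf v\rangle\big|\le\int_0^1Ls\|\mathbf v\|^2\,ds=\frac L2\|\mathbf v\|^2.\tag{2}$$

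The second assumption is the PL inequality (Polyak, 1963).

**Assumption 2.** For some $\mu>0$ and all $\mathbf w\in\mathbb R^d$,
$$2\mu\big(F(\mathbf w)-F(\mathbf w_*)\big)\le\|\nabla F(\mathbf w)\|^2 .$$

For $\delta\in(0,1)$, write $\ell=\log(2/\delta)$ and $\bar q=\min\{q,1-q\}$. The theorem involves the constants
$$\alpha=\sqrt{\frac{\ell}{qm(1-C^{-1})^2}},\qquad\beta=\sqrt{\frac{\ell}{2\bar q^{\,2}m}},$$
$$a_0=(1-C^{-1})(1-\beta)(1-\alpha)q,\qquad b_0=2\big((1-q)(1+\beta)b\widehat\rho^{\,\theta}+\log(1/\delta)\big).$$

**Theorem 1** (Xu et al., 2021, Theorem 1). *Let Assumptions 1 and 2 hold with $F(\mathbf w_*)=0$. Let $C>1$, $\delta\in(0,1)$ and $\eta_0,\eta\le1/L$. Run Dash with*
$$T_0=\frac{\log(2F(\mathbf w_0)/a)}{\log(1/(1-\eta_0\mu))},\qquad m_0=\frac{4G^2}{\delta\mu a},\tag{3}$$
$$m=\left\lceil\max\left\{\sqrt{\frac{\ell}{\bar q^{\,2}}},\sqrt{\frac{\ell}{q(1-C^{-1})^2}}\right\}\right\rceil,\qquad\widehat\rho=\max\left\{a,\frac{4G^2(1+\delta b_0m)}{\delta\mu a_0m}\right\}.\tag{4}$$
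*Then $F(\mathbf w_{T+1})\le\widehat\rho\gamma^{-T}$ with probability at least $1-(4T+1)\delta$.*

The proof is in Appendix A.

**Remark.** We obtain the bound with probability one and for every $\gamma>1$. The published argument takes $\gamma=(1-\eta\mu/2)^{-1}$. Since $b_0$ depends on $\widehat\rho$, formula (4) is an equation for $\widehat\rho$, and our proof covers every solution. The $O(1/\epsilon)$ sample bound follows as before, by summing the batch sizes up to $T=\lceil\log(\widehat\rho/\epsilon)/\log\gamma\rceil$.

## 5 Convergence under Local Assumptions

### 5.1 A Counterexample

A standard way to avoid the degeneracy is to require the assumptions only on a region containing the iterates. Theorem 1 does not survive this change.

**Proposition 1.** *For every sufficiently small $q$ there is a one-dimensional instance, with $\delta=q$, $\gamma=(1-\eta\mu/2)^{-1}$ and a horizon $T=O(\log(1/q))$, that has the following properties.*

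*(i) All hypotheses of Theorem 1 hold, including (1), except that the PL inequality is required only on $\{F\le a\}$. This set contains every iterate.*

*(ii) The probability that $F(\mathbf w_{T+1})\le\widehat\rho\gamma^{-T}$ is at most $4qT$.*

As $q\to0$, the success probability tends to $0$ while $1-(4T+1)\delta$ tends to $1$. The proof is in Appendix B, which also treats the alternative of keeping PL global and localizing the bounds on $f$ and $\nabla f$.

**Remark.** The published argument works along the trajectory, and two of its steps are unjustified there. First, it bounds $\Pr_{\mathcal Q}(f\le\rho_t)$ above by $\Pr_{\mathcal Q}(f\le F(\mathbf w_t))$, although $F(\mathbf w_t)\le\rho_t$ gives the reverse inequality. Second, it treats the retained examples from $\mathcal P$ as having unbiased gradients, although conditioning on a small loss can change the mean gradient.

### 5.2 A Corrected Statement

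We now make explicit what those two steps require. In this subsection we drop (1) and the bound $f\le1$.

**Assumption 3.** All iterates lie in a convex set $W$ on which $f\ge0$ and Assumptions 1 and 2 hold, with $F(\mathbf w_*)=0$. There are $b\ge0$, $\theta\ge1$ and $\nu\in[0,1)$ with the following property. Whenever $\mathbf w\in W$, $0<r\le\widehat\rho$ and $F(\mathbf w)\le r$, the set $S=\{\xi:f(\mathbf w;\xi)\le Cr\}$ satisfies

(i) $\mathcal Q(S)\le br^\theta$;

(ii) $\big\|\mathrm E_{\mathcal P}[\nabla f(\mathbf w;\xi)\mid S]-\nabla F(\mathbf w)\big\|\le\nu\sqrt{\mu r}$.

The two steps above amount to using (i), and (ii) with $\nu=0$. Lemma 2 in Appendix C shows that (ii) holds for some $\nu<1$ whenever the individual losses are nonnegative and $L$-smooth on $\mathbb R^d$ and $C>1+2L/\mu$.

**Theorem 2.** *Let Assumption 3 hold. Let $C>1$, $\delta\in(0,1)$ and $\eta_0,\eta\le1/L$, with $\eta_0\mu<1$ and $\eta\mu<1$. Take $T_0,m_0$ from (3), and put $\gamma=(1-\eta\mu/2)^{-1}$ and $p=q(1-C^{-1})$. If $m\ge1$ and*
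$$\widehat\rho\ \ge\ \max\left\{a,\ \frac{4G^2}{(1-\nu)^2\mu p}\left(\frac1{\delta m}+2(1-q)b\widehat\rho^{\,\theta}\right)\right\},\tag{5}$$
*then $F(\mathbf w_{T+1})\le\widehat\rho\gamma^{-T}$ with probability at least $1-(T+1)\delta$.*

The proof is in Appendix C.

**Remark.** Suppose $m$ is large enough that $\alpha,\beta<1$. The published counting estimates need this, although the $m$ in (4) does not ensure it. Then $0<a_0\le p$ and $b_0\ge2(1-q)b\widehat\rho^{\,\theta}$, so the original formula for $\widehat\rho$ satisfies (5) with $\nu=0$.

Theorem 2 also covers nonconstant risks. For example, it applies to the losses of Appendix B with $b=\nu=0$, any $\widehat\rho=a<1/C$, and $m\ge4/(\delta pa)$.

## 6 Conclusion

The convergence theorem for Dash follows from one gradient ascent step, because its hypotheses admit only the zero risk. Restricting those hypotheses to the region that the algorithm visits makes the statement false. The same rate does hold locally if corrupted examples are controlled at the threshold actually used and the selection bias on clean examples is bounded.

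## Appendix A: Proof of Theorem 1

Assumptions 1(i) and 2 give $2\mu F\le\|\nabla F\|^2\le G^2$, so $M:=\sup_{\mathbb R^d}F$ is finite. (This also follows from $f\le1$.) For any $\mathbf w$, apply (2) with $\mathbf v=\nabla F(\mathbf w)/L$, and then Assumption 2:
$$M\ \ge\ F\Big(\mathbf w+\frac{\nabla F(\mathbf w)}L\Big)\ \ge\ F(\mathbf w)+\frac{\|\nabla F(\mathbf w)\|^2}{2L}\ \ge\ \Big(1+\frac\mu L\Big)F(\mathbf w).$$
Taking the supremum over $\mathbf w$ gives $M\ge(1+\mu/L)M$, so $M\le0$. Since $\widehat\rho\ge a>0$, every run of the algorithm satisfies
$$F(\mathbf w_{T+1})\le0<\widehat\rho\gamma^{-T}.\qquad\blacksquare$$

## Appendix B: Proof of Proposition 1

Let $\mathcal P$ be a point mass on an example with loss $\sin^2w$. Let $\mathcal Q$ be a point mass on an example with constant loss $1$. Set
$$w_0=\tfrac\pi6,\quad a=\eta_0=\eta=\tfrac12,\quad b=0,\quad\theta=G=\mu=1,\quad L=2,\quad\gamma=\tfrac43,\quad C=8,\quad\delta=q.$$

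*Hypotheses.* We have $F(w)=\sin^2w$ and $F'(w)=\sin2w$, so Assumption 1 holds. On $\{F\le1/2\}$, the left side of (1) is zero and $(F')^2=4F(1-F)\ge2F$. Since $F(w_0)=a/2$, we have $T_0=0$ and $w_1=w_0$.

Each update has the form $w_{t+1}=w_t-\frac12\lambda_tF'(w_t)$. Here $\lambda_t\in[0,1]$ is the fraction of retained examples that come from $\mathcal P$, taken to be $0$ if none is retained. As $0\le F'(w)\le2w$ on $[0,w_0]$, the iterates stay in that interval. This proves (i).

*The size of $\widehat\rho$.* For small $q$, formula (4) gives $m=\lceil\sqrt\ell/q\rceil\ge1/q$. Both $\alpha$ and $\beta$ then tend to infinity as $q\to0$, so eventually $a_0\ge q$. Also $b_0=2\log(1/q)$. Hence, for small $q$,
$$\frac12\le\widehat\rho\le\frac{4+8\log(1/q)}q\le q^{-2}.$$

*Failure of the bound.* Let $T$ be the least positive integer with $\widehat\rho\gamma^{-T}<1/8$. Then $T=O(\log(1/q))$. For $t\le T$ we have $\rho_t\ge C/8=1$, so every example is retained and $\mathrm E[\lambda_t]=q$. Since $|F'|\le1$ on $[0,w_0]$,
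$$F(w_{T+1})\ge\frac14-\frac12\sum_{t=1}^T\lambda_t.$$
The event $F(w_{T+1})\le\widehat\rho\gamma^{-T}$ therefore requires $\sum_t\lambda_t>1/4$. By Markov's inequality, this has probability at most $4qT$. $\blacksquare$

**Remark.** The last step works for any batch sizes and any $\widehat\rho\in[1/2,q^{-2}]$. In particular, removing the square roots in (4) does not help. That change gives $\beta\le1/\sqrt2$ and $\alpha\to0$, so $a_0\ge q/5$ and again $\widehat\rho\le q^{-2}$ for small $q$.

The same proof applies with $w^2$ in place of $\sin^2w$ and with $w_0=1/2$. In that instance smoothness and PL are global, while the bounds on $f$ and $\nabla f$ hold on $[0,w_0]$.

## Appendix C: Proof of Theorem 2

Both stages use the standard descent inequality. If $\mathbf w$ and $\mathbf w-\eta\mathbf g$ lie in $W$ and $\eta L\le1$, then (2) and the PL inequality give
$$\begin{aligned}F(\mathbf w-\eta\mathbf g)&\le F(\mathbf w)-\frac\eta2\|\nabla F(\mathbf w)\|^2+\frac\eta2\|\mathbf g-\nabla F(\mathbf w)\|^2\\&\le(1-\eta\mu)F(\mathbf w)+\frac\eta2\|\mathbf g-\nabla F(\mathbf w)\|^2.\end{aligned}\tag{6}$$

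### C.1 The Warm-up Stage

**Lemma 1.** *With probability at least $1-\delta$, we have $F(\mathbf w_1)\le a$.*

*Proof.* Iterating (6) with step size $\eta_0$ gives
$$F(\mathbf w_1)\le(1-\eta_0\mu)^{T_0}F(\mathbf w_0)+\frac{\eta_0}2\sum_{t<T_0}(1-\eta_0\mu)^{T_0-1-t}\|\tilde{\mathbf g}_t-\nabla F(\mathbf u_t)\|^2.$$
By (3), the first term is at most $a/2$. Each squared error has mean at most $G^2/m_0$, so the second term has mean at most $G^2/(2\mu m_0)\le\delta a/8$. By Markov's inequality it exceeds $a/2$ with probability at most $\delta$. $\square$

### C.2 The Selection Stage

Put $r_t=\widehat\rho\gamma^{-(t-1)}$, and condition on a history for which $F(\mathbf w_t)\le r_t$. We show that $F(\mathbf w_{t+1})\le r_{t+1}$ with probability at least $1-\delta$.

Let $S=\{\xi:f(\mathbf w_t;\xi)\le Cr_t\}$. Markov's inequality gives $\mathcal P(S)\ge1-C^{-1}$, so $s:=\mathcal M(S)\ge p$. Let $\mathbf h$ and $\mathbf h_{\mathcal P}$ be the means of $\nabla f(\mathbf w_t;\xi)$ under $\mathcal M(\cdot\mid S)$ and $\mathcal P(\cdot\mid S)$.

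*Sampling error.* The number $N$ of retained examples is binomial with parameters $n_t$ and $s$. Given $N$, these examples are independent draws from $\mathcal M(\cdot\mid S)$. Thus
$$\mathrm E\big[\|\mathbf g_t-\mathbf h\|^2\mid N\big]\le\frac{G^2}{\max\{N,1\}}\le\frac{2G^2}{N+1},$$
including when $N=0$. Moreover,
$$\mathrm E\Big[\frac1{N+1}\Big]=\int_0^1(1-s+sx)^{n_t}\,dx\le\frac1{n_ts}.$$
By Markov's inequality, with probability at least $1-\delta$,
$$\|\mathbf g_t-\mathbf h\|^2\le\frac{2G^2}{\delta pm}\gamma^{-(t-1)}.\tag{7}$$

*Corruption.* The weight of the corrupted component in $\mathcal M(\cdot\mid S)$ is $\lambda=(1-q)\mathcal Q(S)/s\le1$. Assumption 3(i) and $\theta\ge1$ give
$$\|\mathbf h-\mathbf h_{\mathcal P}\|^2\le4G^2\lambda^2\le4G^2\lambda\le\frac{4G^2(1-q)b\widehat\rho^{\,\theta}}p\gamma^{-(t-1)}.\tag{8}$$

*Descent.* On the event (7), we use $\|\mathbf x+\mathbf y\|^2\le2\|\mathbf x\|^2+2\|\mathbf y\|^2$ together with (8) and (5) to get
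$$\|\mathbf g_t-\mathbf h_{\mathcal P}\|^2\le\frac{4G^2}p\Big(\frac1{\delta m}+2(1-q)b\widehat\rho^{\,\theta}\Big)\gamma^{-(t-1)}\le(1-\nu)^2\mu r_t.$$
Assumption 3(ii) then gives $\|\mathbf g_t-\nabla F(\mathbf w_t)\|\le\sqrt{\mu r_t}$. By (6),
$$F(\mathbf w_{t+1})\le(1-\eta\mu)r_t+\frac{\eta\mu}2r_t=r_{t+1}.$$
Lemma 1 starts the induction because $a\le\widehat\rho=r_1$. Adding the $T+1$ failure probabilities proves Theorem 2. $\blacksquare$

### C.3 A Sufficient Condition for Small Selection Bias

**Lemma 2.** *Suppose that each $f(\cdot;\xi)$ is nonnegative with an $L$-Lipschitz gradient on $\mathbb R^d$, and that $\mathrm E_{\mathcal P}[\nabla f]=\nabla F$. Then the inequality in Assumption 3(ii) holds with $\nu^2=2L/(\mu(C-1))$.*

*Proof.* Apply (2) to $f$ with $\mathbf v=-\nabla f/L$. Since $f\ge0$, this gives the standard bound $\|\nabla f\|^2\le2Lf$, and hence $\mathrm E_{\mathcal P}\|\nabla f\|^2\le2Lr$.

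Put $\sigma=\mathcal P(S)\ge1-C^{-1}$, and let $I_S$ be the indicator of $S$. Then
$$\mathrm E_{\mathcal P}[\nabla f\mid S]-\nabla F=\sigma^{-1}\,\mathrm E_{\mathcal P}\big[(I_S-\sigma)\nabla f\big].$$
By the Cauchy–Schwarz inequality, the squared norm of this vector is at most $2Lr(1-\sigma)/\sigma\le2Lr/(C-1)$. $\square$
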